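# Reflexivity Is Necessary for Approximating Fixed Points of Bregman Weak Relatively Nonexpansive Mappings from Their Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the Banach spaces in which fixed points of Bregman weak relatively nonexpansive mappings can be approximated by evaluating the mapping. The Bregman function $h$ is assumed to be Gâteaux differentiable, locally uniformly convex, strongly coercive and bounded on bounded sets. We allow any algorithm that computes each iterate from finitely many values of the mapping and finitely many random integers. In a nonreflexive space we construct, for each such algorithm, a Bregman relatively nonexpansive mapping with a unique fixed point to which the iterates almost surely fail to converge, even weakly. The mapping is continuous when $h$ is Fréchet differentiable. If a fixed point is known to lie in the unit ball, the best worst-case expected limiting error is exactly $1$ in a nonreflexive space and $0$ in a reflexive one. In reflexive spaces we also prove that the hybrid inertial algorithm of Ekuma-Okereke, Okoro and Abhulimen, with inertial parameters bounded away from zero, always converges to a solution if and only if $h$ is Fréchet differentiable.

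*2020 Mathematics Subject Classification.* 47H10, 47J26, 46B10, 03E15.

*Keywords and phrases.* Bregman weak relatively nonexpansive; reflexivity; lower bound; inertial parameter.

## 1. Introduction

Throughout, $X$ is a real Banach space with dual $X^*$. It is not assumed reflexive unless we say so. We write $\mathbb N=\{1,2,\dots\}$ and give $\mathcal N=\mathbb N^{\mathbb N}$ and $\Sigma=\{0,1\}^{\mathbb N}$ their product topologies.

**Definition 1.1.** A convex function $h:X\to\mathbb R$ is *admissible* if

(a) $h$ is Gâteaux differentiable and bounded on bounded sets;

(b) $h$ is strongly coercive, that is, $h(u)/\|u\|\to\infty$ as $\|u\|\to\infty$;

(c) $h$ is locally uniformly convex, that is, $h(u)+h(u_n)-2h\big(\frac{u+u_n}{2}\big)\to0$ implies $u_n\to u$.

Every separable space and every reflexive space carries an admissible function (Example 4.1). The conjugate of $h$ is denoted by $h^*$. The Bregman distance
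$$d_h(u,x)=h(u)-h(x)-\langle\nabla h(x),u-x\rangle$$
has the following properties, the second being a consequence of the first.

P1. $d_h(u,x)=d_h(u,y)+d_h(y,x)+\langle\nabla h(y)-\nabla h(x),u-y\rangle$.

P2. If $\nabla h(y)=\sum_i b_i\nabla h(w_i)$ is a finite convex combination, then
$$\sum_i b_id_h(u,w_i)=d_h(u,y)+\sum_i b_id_h(y,w_i).$$

When $d_h(\cdot,x)$ has a unique minimizer on a set $C$, we denote it by $P^h_C(x)$.

Let $G:X\to X$. A point $u$ is an *asymptotic fixed point* of $G$ if $u_n\rightharpoonup u$ and $\|u_n-Gu_n\|\to0$ for some sequence $\{u_n\}$. It is a *strong asymptotic fixed point* if one can take $u_n\to u$. Suppose that $Fix(G)\ne\emptyset$ and
$$d_h(p,Gx)\le d_h(p,x)\qquad(x\in X,\ p\in Fix(G)).$$
Then $G$ is called

1. *Bregman relatively nonexpansive* (BRNE) if all its asymptotic fixed points are fixed;
2. *Bregman weak relatively nonexpansive* (BWRNE) [7, 17] if all its strong asymptotic fixed points are fixed.

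Every BRNE mapping is BWRNE.

The usual tool for these mappings is the shrinking projection method of Takahashi, Takeuchi and Kubota [21]. Kimura and Takahashi [15] extended it to strictly convex reflexive spaces with the Kadec–Klee property and a Fréchet differentiable norm. Versions that need no demiclosedness appear in [2, 7, 17]. A recent inertial Bregman version, again in reflexive spaces, is [22, Theorem 4.4].

Ekuma-Okereke, Okoro and Abhulimen [9] applied the inertial step to the gradients. Given $\alpha_n\in(0,1)$ and weights $b_0,\dots,b_N\in(0,1)$ with sum one, their algorithm is

$$
\begin{cases}
x_0,x_1\in X,\quad K_1=X,\\
z_n=\nabla h^*\big(\nabla h(x_n)+\alpha_n(\nabla h(x_n)-\nabla h(x_{n-1}))\big),\\
y_n=\nabla h^*\big(b_0\nabla h(x_n)+\sum_{i=1}^Nb_i\nabla h(G_iz_n)\big),\\
K_{n+1}=\{u\in K_n:\ d_h(u,y_n)\le b_0d_h(u,x_n)+(1-b_0)d_h(u,z_n)\},\\
x_{n+1}=P^h_{K_{n+1}}(x_0).
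\end{cases}\tag{1}
$$

By P1, their second algorithm generates the same sequences.

**Theorem 1.2** ([9, Theorem 3.1]). *Suppose that $X$ is reflexive, and that $h$ is a strongly coercive Legendre function whose restrictions to bounded sets are bounded, uniformly Fréchet differentiable and totally convex. If $G_1,\dots,G_N$ are BWRNE and $\Omega=\bigcap_iFix(G_i)\neq\emptyset$, then the sequences in (1) converge strongly to $P^h_\Omega(x_0)$.*

**Remark.**

1. These hypotheses make $h$ uniformly convex on bounded sets [6], hence admissible, and they force $X$ to be superreflexive [4]. To ask how far the theorem extends, one must first weaken them, as in Definition 1.1.
2. In a nonreflexive space the projections in (1) need not exist. This obstructs one scheme. It does not exclude others, such as approximate projections, regularization, or a search through a dense sequence.
3. When $\nabla h$ is not norm continuous, the inertial term in (1) need not vanish even if $\{x_n\}$ converges.

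The next definition covers all the schemes just mentioned.

**Definition 1.3.** An *algorithm* works in steps $k=1,2,\dots$. At step $k$ it draws an integer $\omega_k$, chooses a point $u_k\in X$, and is told $Gu_k$. After any step it may announce terms of its output sequence $\{x_n\}\subset X$. Each term is announced at most once, and a term never announced counts as $0$. Every decision is an arbitrary function of the integers drawn and the values received so far. The sequence $\omega=(\omega_k)$ has a fixed Borel distribution on $\mathcal N$, and $\mathbb E$ denotes expectation over $\omega$. The algorithm is *deterministic* if it ignores $\omega$.

An algorithm may therefore know $X$ and $h$ completely and use unlimited memory. Its rules need not be continuous, measurable or computable.

Motivated by these observations, we prove that reflexivity is the exact limit for extending Theorem 1.2 to admissible functions, whatever algorithm is used. More precisely, knowing that a fixed point lies in a bounded closed convex set $K$ suffices for approximating one if and only if $K$ is weakly compact (Theorem 3.1 and Corollary 3.4). We then find the exact condition under which algorithm (1) itself works in a reflexive space (Theorem 3.5).

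The classical oracle lower bounds [18] limit the accuracy reached after a given number of steps. Neumann [19] classified the noncomputability of fixed points of nonexpansive mappings in uniformly convex spaces. Those results are compatible with convergence in the limit, which Theorem 3.1 excludes. We know of no earlier result of this kind for these mappings.

The proof draws on several known ideas:

- James's sequences in sets that are not weakly compact [12];
- the coding of descriptive set theory into nonreflexive spaces, used for norm-attaining functionals by Kaufman [13] and Kurka [16];
- the principle that locating the only point of a closed subset of $\mathcal N$ is as hard as evaluating an arbitrary Borel function (see [5]);
- Georgiev's parametric variational principle [10].

Our convergence statements adapt the arguments of [2, 15]. They are included to show that the negative results are sharp.

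## 2. Preliminaries

**Lemma 2.1.** *Let $h$ be admissible.*

1. *On bounded sets, $h$ is Lipschitz and $\nabla h$ is bounded. The map $\nabla h$ is norm-to-weak\* continuous, so each $d_h(u,\cdot)$ is continuous. The map $\nabla h$ is norm continuous at a point exactly when $h$ is Fréchet differentiable there.*
2. *The statements $u_n\to u$, $d_h(u_n,u)\to0$ and $d_h(u,u_n)\to0$ are equivalent.*
3. *If $X$ is reflexive, then $h^*$ is Gâteaux differentiable, strongly coercive and Lipschitz on bounded sets. Moreover $\nabla h^*=(\nabla h)^{-1}$ and*
$$d_h(u,\nabla h^*(\xi))=h(u)+h^*(\xi)-\langle\xi,u\rangle.\tag{2}$$

*Proof.* Parts 1 and 3 are standard; see [20] and [1]. Part 2 follows from part 1, Definition 1.1(c) and the inequality $d_h(u,v)\ge h(u)+h(v)-2h(\frac{u+v}2)$. □

**Lemma 2.2** (Lusin–Souslin [14, Theorem 13.7]). *Every Borel subset of a Polish space is the image of a closed subset of $\mathcal N$ under a continuous bijection.*

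A sequence of probability measures $\mu_n$ is *tight* if for each $\varepsilon>0$ one compact set has $\mu_n$-measure at least $1-\varepsilon$ for all $n$.

**Lemma 2.3** ([3, Theorems 2.1 and 5.1]). *Let $\{\mu_n\}$ be a tight sequence of Borel probability measures on a Polish space. There are a subsequence and a Borel probability measure $\mu$ such that, along the subsequence, $\int\psi\,d\mu_n\to\int\psi\,d\mu$ for every bounded continuous $\psi$, and $\limsup\mu_n(A)\le\mu(A)$ for every closed $A$.*

**Lemma 2.4.** *Let $L\subset X$ be bounded, closed, convex and not weakly compact. There is a continuous map $v:\mathcal N\to L$ with the following property. If $\mu_n$ are finitely supported probability measures on $\mathcal N$ and $\int v\,d\mu_n$ converges in norm, then $\{\mu_n\}$ is tight.*

*Proof.* We begin with James's construction [12]. The weak\* closure of $L$ in $X^{**}$ contains some $\chi\notin X$. Fix $0<\theta<\operatorname{dist}(\chi,X)$.

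Suppose $e_i\in L$ and $e_i^*\in X^*$ have been chosen for $i<k$, with $\chi(e_i^*)>\theta$. Let $E$ be the span of these $e_i$. The norm of $\chi$ on $E^\perp$ is $\operatorname{dist}(\chi,E)>\theta$. Choose $e_k^*\in E^\perp$ with $\|e_k^*\|\le1$ and $\chi(e_k^*)>\theta$. Then choose $e_k\in L$ with $\langle e_i^*,e_k\rangle>\theta$ for all $i\le k$. In this way $\langle e_k^*,e_i\rangle$ is $0$ for $i<k$ and exceeds $\theta$ for $i\ge k$.

Put $v(\beta)=\sum_{j\ge1}2^{-j}e_{\beta_j}$. This is a continuous map into $L$, and
$$\Big\langle e_k^*,\int v\,d\mu_n\Big\rangle\ge\theta\,2^{-j}\mu_n\{\beta:\beta_j\ge k\}\qquad(j,k,n\in\mathbb N).$$
The bounded sequence $\{e_k^*\}$ tends to zero pointwise on the closed span of the $e_i$, hence uniformly on its compact subsets. Therefore $\sup_n\mu_n\{\beta_j\ge k\}\to0$ as $k\to\infty$, for each $j$. Choose $k_j$ making this supremum less than $\varepsilon2^{-j}$. The compact set $\prod_j\{1,\dots,k_j\}$ then has $\mu_n$-measure at least $1-\varepsilon$ for all $n$. □

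The next lemma is a form of the parametric variational principle of [10]. We prove the version needed here.

**Lemma 2.5.** *Let $M$ be a metric space. For $\pi\in M$ let $\phi(\pi,\cdot):X\to[0,\infty)$ be continuous, convex and coercive. Suppose that $\phi(\pi_n,\cdot)\to\phi(\pi,\cdot)$ uniformly on bounded sets whenever $\pi_n\to\pi$. Then $m(\pi)=\inf\phi(\pi,\cdot)$ is continuous. For every continuous $\delta:M\to(0,\infty)$ there is a continuous $y:M\to X$ with*
$$\phi(\pi,y(\pi))\le\phi(\pi,u)+\delta(\pi)\|u-y(\pi)\|\qquad(\pi\in M,\ u\in X).\tag{3}$$

*Proof.* Given $\pi$, choose $R$ with $\phi(\pi,u)\ge\phi(\pi,0)+1$ for $\|u\|=R$. For $\pi'$ near $\pi$ we have $\phi(\pi',u)>\phi(\pi',0)$ on this sphere, and hence outside it by convexity. So $m(\pi')$ is an infimum over a fixed ball, and $m$ is continuous.

Put $\phi_0=\phi$. Suppose that $\phi_k$ satisfies the hypotheses, and let $m_k$ be its infimum function. The open sets
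$$\{\pi:\phi_k(\pi,u)<m_k(\pi)+4^{-k}\delta(\pi)\},\qquad u\in X,$$
cover $M$. A subordinate locally finite partition of unity, together with convexity, gives a continuous $y_k:M\to X$ with $\phi_k(\pi,y_k(\pi))<m_k(\pi)+4^{-k}\delta(\pi)$. Set
$$\phi_{k+1}(\pi,u)=\phi_k(\pi,u)+2^{-k-1}\delta(\pi)\|u-y_k(\pi)\|.$$
This function again satisfies the hypotheses. Suppressing $\pi$, we have
$$m_k+2^{-k-1}\delta\|y_{k+1}-y_k\|\le\phi_{k+1}(y_{k+1})\le\phi_k(y_k)+4^{-k-1}\delta\le m_k+2\cdot4^{-k}\delta.$$
Thus $\|y_{k+1}-y_k\|\le2^{2-k}$, and $y_k$ converges uniformly to a continuous $y$. Since $\phi_k-\phi$ is $\delta$-Lipschitz in $u$,
$$\phi(y_k)\le\phi(u)+\delta\|u-y_k\|+4^{-k}\delta.$$
Letting $k\to\infty$ gives (3). □

We use this to replace Bregman projections that may not exist. Let $K$ be bounded, closed and convex, with diameter $D>0$. Let $\mathcal L$ be the set of convex $1$-Lipschitz functions $f\ge\operatorname{dist}(\cdot,K)$ on $X$ that vanish somewhere. Their zeros lie in $K$, so $f\le\operatorname{dist}(\cdot,K)+D$. Hence $\|f-f'\|_\infty$ is a metric on $\mathcal L$.

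**Lemma 2.6.** *Let $h$ be admissible and $M=\{(x,f)\in X\times\mathcal L:f(x)>0\}$. There is a map $\Gamma:M\to X$ such that $y=\Gamma(x,f)$ satisfies*
$$\|x-y\|\ge\tfrac12f(x),\qquad d_h(p,y)+\tfrac12d_h(y,x)\le d_h(p,x)\quad\text{whenever }f(p)=0.\tag{4}$$
*If $h$ is Fréchet differentiable, then $\Gamma$ is continuous.*

*Proof.* Give $M$ the metric $\|x-x'\|+\|\nabla h(x)-\nabla h(x')\|+\|f-f'\|_\infty$. When $h$ is Fréchet differentiable, it induces the product topology. Define
$$S=\sup_{q\in K}d_h(q,x),\qquad\Lambda=\frac{4S}{f(x)},\qquad\phi(u)=d_h(u,x)+\Lambda f(u).$$
The functions $S$ and $\Lambda$ are positive and continuous on $M$, and $\phi$ satisfies the hypotheses of Lemma 2.5. Its infimum $m$ is positive, since $\phi(u_n)\to0$ would give $u_n\to x$ and then $f(x)=0$. Let $\Gamma$ be the map given by Lemma 2.5 for $\delta=\frac14\min\{\Lambda,m/D\}$.

Let $y=\Gamma(x,f)$ and $f(p)=0$. In (3) take $u=y+s(p-y)$ and use $f(u)\le(1-s)f(y)$. Dividing by $s$ and letting $s\downarrow0$ gives
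$$\langle\nabla h(y)-\nabla h(x),p-y\rangle\ge\Lambda f(y)-\delta\|p-y\|.$$
Also
$$\delta\|p-y\|\le\delta(f(y)+D)\le\tfrac14\Lambda f(y)+\tfrac14m\le\tfrac12\phi(y).$$
By P1,
$$d_h(p,x)-d_h(p,y)\ge\tfrac12\phi(y)=\tfrac12d_h(y,x)+\tfrac12\Lambda f(y).$$
This proves the second inequality in (4). It also gives $\Lambda f(y)\le2S$, that is, $f(y)\le f(x)/2$. The first inequality follows because $f$ is $1$-Lipschitz. □

**Lemma 2.7** (cf. [15]). *Let $h$ be admissible. Let $K_1\supset K_2\supset\cdots$ be closed convex sets with intersection $K_\infty\ne\emptyset$. Suppose that $K_1$ is weakly compact or that $X$ is reflexive. Then $x_n=P^h_{K_n}(x_0)$ and $\bar x=P^h_{K_\infty}(x_0)$ exist, and $x_n\to\bar x$.*

*Proof.* The function $\psi=d_h(\cdot,x_0)$ is strictly convex, coercive and weakly lower semicontinuous, so the projections exist. The numbers $\psi(x_n)$ are nondecreasing and at most $\psi(\bar x)$. The sequence $\{x_n\}$ thus has a weak cluster point, which lies in $K_\infty$. Hence $\psi(x_n)\to\psi(\bar x)$. Since $(\bar x+x_n)/2\in K_n$,
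$$0\le\psi(\bar x)+\psi(x_n)-2\psi\big(\tfrac{\bar x+x_n}2\big)\le\psi(\bar x)-\psi(x_n)\to0.$$
As $\psi-h$ is affine, Definition 1.1(c) gives $x_n\to\bar x$. □

## 3. Main Results

**Theorem 3.1.** *Let $h$ be admissible on $X$. Let $K\subset X$ be bounded, closed, convex and not weakly compact, and let $0<\rho<\frac12\operatorname{diam}K$. For every algorithm in the sense of Definition 1.3 there are $G:X\to X$ and $p\in K$ such that:*

(i) *$G$ is BRNE, $Fix(G)=\{p\}$, and $d_h(p,Gx)+\frac12d_h(Gx,x)\le d_h(p,x)$ for all $x\in X$;*

(ii) *$G$ is continuous if $h$ is Fréchet differentiable;*

(iii) *the output of the algorithm on $G$ satisfies $\mathbb E\limsup_n\|x_n-p\|\ge\rho$;*

(iv) *almost surely, $\{x_n\}$ does not converge weakly to $p$.*

*Proof.* We build mappings $G_c$, $c\in\Sigma$, on which the output of any algorithm depends on $c$ in a Borel way. A diagonal argument then finds a $c$ whose fixed point disagrees with that output. There are five steps.

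**Step 1. Candidates for the fixed point.**

Let $D=\operatorname{diam}K$. Choose $w,e\in X$ with $w\pm e\in K$ and $r=\|e\|>\rho$. Choose $\eta\in(0,1)$ with $(1-\eta)^2r\ge\rho$, and $\ell\in X^*$ with $\|\ell\|=1$ and $\ell(e)=r$.

The slice $L=\{u\in K:\ell(u)=\ell(w)\}$ is not weakly compact. To see this, put $\kappa=r/(r+D)$. For $u\in K$ and $t=-\ell(u-w)/D\in[-1,1]$, the point $\kappa u+(1-\kappa)(w+te)$ lies in $L$. Thus
$$K\subset\kappa^{-1}\big(L-(1-\kappa)[w-e,w+e]\big),$$
and weak compactness of $L$ would imply that of $K$.

Take $v:\mathcal N\to L$ from Lemma 2.4. Put $P=[-1,1]\times\mathcal N$ and define
$$\Phi(t,\beta)=(1-\eta)(w+te)+\eta v(\beta),\qquad a(u)=\frac{\ell(u-w)}{(1-\eta)r}.$$
Then $\Phi:P\to K$ is continuous, $a$ is affine and continuous, and
$$a(\Phi(t,\beta))=t,\qquad\|u-u'\|\ge(1-\eta)r\,|a(u)-a(u')|.\tag{5}$$

**Step 2. Nested convex sets and the diagonal argument.**

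Consider the sets $V\times W$, where $V$ is a cylinder in $\Sigma$ and
$$W=(I\cap[-1,1])\times\{\beta\in\mathcal N:\beta\text{ begins with }\mathbf s\}.$$
Here $I$ is an open interval with rational endpoints and $\mathbf s$ is a nonempty finite word. These sets form a countable base of $\Sigma\times P$. List them as $V_j\times W_j$, $j\in\mathbb N$. For $c\in\Sigma$ and $n\ge0$ put
$$A_n(c)=P\setminus\bigcup\{W_j:\ j\le n,\ c_j=1,\ c\in V_j\},$$
$$C_n(c)=\overline{\operatorname{conv}}\,\Phi(A_n(c)),\qquad C(c)=\bigcap_nC_n(c).$$
The sets $A_n(c)$ are closed and decrease with $n$. They are nonempty, because finitely many words have only finitely many first letters. For fixed $n$, the sets $A_0(c),\dots,A_n(c)$ depend on a fixed finite set of coordinates of $c$.

*Claim. For every Borel function $\tau:\Sigma\to[-1,1]$ there is $c\in\Sigma$ such that $C(c)$ consists of one point $p$, and $a(p)=\tau(c)$.*

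The graph of $\tau$ is Borel. By Lemma 2.2 there is a continuous bijection $\pi$ from a closed set $E\subset\mathcal N$ onto this graph. The set
$$Z=\{(\pi(\beta),\beta):\beta\in E\}\subset\Sigma\times P$$
is closed. For each $c'\in\Sigma$, its section $\{q\in P:(c',q)\in Z\}$ is a single point, whose first coordinate is $\tau(c')$.

Define $c$ by setting $c_j=1$ exactly when $V_j\times W_j$ misses $Z$. The union of these boxes is the complement of $Z$. Therefore $\bigcap_nA_n(c)$ is the section of $Z$ at this same $c$, say $\{q\}$. The point $p=\Phi(q)$ belongs to $C(c)$, and $a(p)=\tau(c)$.

Now let $u\in C(c)$. Choose finitely supported probability measures $\mu_n$ on $A_n(c)$ with $\int\Phi\,d\mu_n\to u$. Applying $a$ shows that $\int t\,d\mu_n$ converges. Hence $\int v(\beta)\,d\mu_n$ converges in norm. By Lemma 2.4 and the compactness of $[-1,1]$, the sequence $\{\mu_n\}$ is tight.

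Let $\mu$ be a subsequential limit as in Lemma 2.3. Since $\mu_n(A_k(c))=1$ for $n\ge k$, we have $\mu(A_k(c))=1$ for every $k$. So $\mu$ is the point mass at $q$. Integrating the bounded continuous functions $\langle\xi,\Phi(\cdot)\rangle$, $\xi\in X^*$, gives $u=p$. This proves the Claim.

**Step 3. The mappings.**

Fix any $c\in\Sigma$. For integers $n\ge0$ let $f_n=\operatorname{dist}(\cdot,C_n(c))$, and define $f_s$ for real $s\ge0$ by linear interpolation. Then $f_s\in\mathcal L$, the map $s\mapsto f_s$ is continuous and nondecreasing, and every $f_s$ vanishes on $C(c)$.

Let $x\notin C(c)$. The continuous function $s\mapsto sf_s(x)$ starts at $0$, tends to infinity, and is strictly increasing once positive. So there is a unique $s(x)>0$ with
$$s(x)f_{s(x)}(x)=1.$$
If $0<s'<s(x)<s''$, the inequalities $s'f_{s'}(x)<1<s''f_{s''}(x)$ persist near $x$. Thus $s(\cdot)$ is continuous off $C(c)$. With $\Gamma$ from Lemma 2.6, which does not depend on $c$, define
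$$G_cx=\begin{cases}\Gamma(x,f_{s(x)}),&x\notin C(c),\\ x,&x\in C(c).\end{cases}$$
By (4),
$$2\|x-G_cx\|\ge f_{s(x)}(x)=1/s(x)\qquad(x\notin C(c)).\tag{6}$$

Suppose that $C(c)=\{p\}$. We check (i) and (ii) for $G_c$. By (6), $Fix(G_c)=\{p\}$, and (4) gives the inequality in (i).

Let $u_k\rightharpoonup u$ and $\|u_k-G_cu_k\|\to0$, and fix $n$. For large $k$, (6) shows that $u_k=p$ or $s(u_k)\ge n$. In both cases $f_n(u_k)\le2\|u_k-G_cu_k\|$. Weak lower semicontinuity gives $f_n(u)=0$. As $n$ is arbitrary, $u=p$. So $G_c$ is BRNE.

If $h$ is Fréchet differentiable, then $G_c$ is continuous off $p$ by Lemma 2.6. If $x\to p$, then $d_h(p,G_cx)\le d_h(p,x)\to0$, so $G_cx\to p$ by Lemma 2.1. This proves (ii).

**Step 4. The output is a Borel function of $(c,\omega)$.**

Call a function *discrete* if it takes countably many values, each on a Borel set.

For fixed $x$, the function $c\mapsto G_cx$ is discrete. Indeed, the set
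$$O_n=\{c:n\operatorname{dist}(x,C_n(c))\ge1\}$$
is clopen. On $O_n$ we have $s(x)\le n$, so $G_cx$ is determined by $C_0(c),\dots,C_n(c)$, and hence by finitely many coordinates of $c$. Outside $\bigcup_nO_n$ we have $G_cx=x$.

Run the algorithm on every $G_c$, including those that are not BRNE. Where its rules are undefined, extend them arbitrarily. Let
$$R_k(c,\omega)=(\omega_1,G_cu_1,\dots,\omega_k,G_cu_k)$$
be the record after $k$ steps, with $R_0$ empty. Suppose $R_{k-1}$ is discrete. On each of the countably many Borel sets where $R_{k-1}$ and $\omega_k$ are constant, the point $u_k$ is constant. So $R_k$ is discrete as well.

Announcements are functions of these records. Consequently each output $x_n(c,\omega)$ is discrete on $\Sigma\times\mathcal N$.

**Step 5. Choice of $c$.**

Let $T(c,\omega)$ be $\limsup_na(x_n(c,\omega))$, truncated to $[-1,1]$. It is Borel by Step 4. Let $\nu_c$ be the distribution of $T(c,\cdot)$. Put
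$$I_0(c)=\begin{cases}[1-\eta,1],&\mathbb E\,T(c,\cdot)\le0,\\ [-1,-1+\eta],&\text{otherwise.}\end{cases}$$
Let $I_{k+1}(c)$ be whichever of the two closed outer thirds of $I_k(c)$ has smaller $\nu_c$-measure, taking the left one in a tie. Let $\tau(c)$ be the common point of these intervals.

By Fubini's theorem, $\mathbb E\,T(c,\cdot)$ and $\nu_c(I)$, for a fixed interval $I$, are Borel in $c$. Hence $\tau$ is Borel. Since $\nu_c(I_k(c))\le2^{-k}$ and $\tau(c)\in I_0(c)$, every $c$ satisfies
$$\nu_c\{\tau(c)\}=0,\qquad\mathbb E|T(c,\cdot)-\tau(c)|\ge1-\eta.\tag{7}$$

Apply the Claim to this $\tau$ to obtain $c$ and $p$, and let $G=G_c$. Step 3 gives (i) and (ii). Since $a(p)=\tau(c)\in[-1,1]$, (5) yields
$$\limsup_n\|x_n-p\|\ge(1-\eta)r\,|T(c,\omega)-\tau(c)|.$$
Taking expectations and using (7) gives (iii). If $x_n\rightharpoonup p$, then $T(c,\omega)=\tau(c)$, which has probability zero by (7). This gives (iv). □

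Taking several successive limits, as in Hansen's solvability complexity index [11], does not help.

**Theorem 3.2.** *Let $h$, $K$ and $\rho$ be as in Theorem 3.1, and let $k\in\mathbb N$. For every algorithm whose outputs $x_{n_1,\dots,n_k}$ are indexed by $\mathbb N^k$, there are $G$ and $p\in K$ satisfying* (i) *and* (ii) *such that*
$$\mathbb E\limsup_{n_1}\cdots\limsup_{n_k}\|x_{n_1,\dots,n_k}-p\|\ge\rho.$$
*Moreover, almost surely the iterated weak limit $\lim_{n_1}\cdots\lim_{n_k}x_{n_1,\dots,n_k}$ fails to exist or differs from $p$.*

*Proof.* In Step 5, let $T$ be the truncation of $\limsup_{n_1}\cdots\limsup_{n_k}a(x_{n_1,\dots,n_k})$. This is still Borel. The inequality $|\limsup t_n-\tau|\le\limsup|t_n-\tau|$ holds for real $\tau$ and extended real $t_n$. Applying it $k$ times, we conclude as before. □

We turn to the converse.

**Theorem 3.3.** *Let $h$ be admissible and let $K$ be closed and convex. Suppose that $K$ is weakly compact or that $X$ is reflexive. Let $G_1,\dots,G_N$ be BWRNE mappings whose common fixed point set $\Omega$ meets $K$. Given $x_0\in X$, put $K_1=K$ and*
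$$x_n=P^h_{K_n}(x_0),\qquad K_{n+1}=\{u\in K_n:\ d_h(u,G_ix_n)\le d_h(u,x_n)\text{ for all }i\}.\tag{8}$$
*Then $x_n\to P^h_{\Omega\cap K}(x_0)$.*

*Proof.* Each inequality in (8) is affine in $u$ and holds on $\Omega$. By Lemma 2.7, $x_n\to\bar x=P^h_{K_\infty}(x_0)$. Then $d_h(\bar x,G_ix_n)\le d_h(\bar x,x_n)\to0$, so $G_ix_n\to\bar x$. Hence $\bar x$ is a strong asymptotic fixed point of each $G_i$. Thus $\bar x\in\Omega\cap K\subset K_\infty$, which proves the assertion. □

**Corollary 3.4.** *Let $h$ be admissible on $X$.*

1. *Let $K$ be nonempty, bounded, closed and convex. Some deterministic algorithm converges strongly to a fixed point for every BWRNE mapping with a fixed point in $K$ if and only if $K$ is weakly compact.*
2. *Some deterministic algorithm converges strongly to a fixed point for every BWRNE mapping if and only if $X$ is reflexive.*
3. *As $G$ ranges over the BWRNE mappings with a fixed point in the closed unit ball,*
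$$\inf_{\text{algorithms}}\ \sup_G\ \mathbb E\limsup_n\operatorname{dist}(x_n,Fix(G))=\begin{cases}0,&X\text{ reflexive},\\1,&X\text{ not reflexive}.\end{cases}$$

*Proof.* The unit ball is weakly compact exactly when $X$ is reflexive, so Theorems 3.1 and 3.3 apply. For the upper bound $1$ in part 3, use the constant output $x_n=0$. □

Scheme (8) needs only Gâteaux differentiability. The inertial step in (1) has a cost, which we now determine.

**Theorem 3.5.** *Let $X$ be reflexive and $h$ admissible. Fix $\{\alpha_n\}\subset(0,1)$ and weights $b_0,\dots,b_N\in(0,1)$ with sum one. The following are equivalent.*

(A) *For all $x_0,x_1$ and all BWRNE mappings $G_1,\dots,G_N$ with $\Omega\ne\emptyset$, the sequence $\{x_n\}$ in (1) converges strongly to $P^h_\Omega(x_0)$.*

(B) *The function $h$ is Fréchet differentiable on $X$, or $\inf_n\alpha_n=0$.*

*If* (B) *fails, there are starting points and a BWRNE mapping $G=G_1=\dots=G_N$ for which $\{x_n\}$ converges strongly to a point that is not fixed.*

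*Proof.* **Step 1. (B) implies (A).**

The sets $K_n$ are closed and convex, and they contain $\Omega$ by P2. By Lemma 2.7, $x_n\to\bar x=P^h_{K_\infty}(x_0)$. Under either alternative in (B), $\|\nabla h(z_n)-\nabla h(x_n)\|\to0$ along a subsequence. We work along this subsequence.

By (2), $d_h(\bar x,z_n)\to0$. Since $\bar x\in K_{n+1}$, also $d_h(\bar x,y_n)\to0$. Thus $z_n\to\bar x$ and $y_n\to\bar x$. Put
$$J_n=b_0d_h(y_n,x_n)+\sum_{i\ge1}b_id_h(y_n,G_iz_n).$$
For $q\in\Omega$, P2 and the continuity of $d_h(q,\cdot)$ give
$$0\le J_n\le b_0d_h(q,x_n)+(1-b_0)d_h(q,z_n)-d_h(q,y_n)\to0.$$
Using P2 at $\bar x$, we get $b_id_h(\bar x,G_iz_n)\le d_h(\bar x,y_n)+J_n\to0$. So $G_iz_n\to\bar x$ for every $i$. Hence $\bar x\in\Omega\subset K_\infty$, and (A) follows.

**Step 2. A convergent sequence whose gradients do not converge.**

From now on, suppose that $\alpha=\inf_n\alpha_n>0$ and that $h$ is not Fréchet differentiable at some point $\bar x$. For $\eta\in X^*$ put
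$$\Psi(\eta)=\nabla h^*(\nabla h(\bar x)+\eta),\qquad g(\eta)=d_h(\bar x,\Psi(\eta)).$$
By (2), $g$ is convex, coercive and Lipschitz on bounded sets, and $\nabla g(\eta)=\Psi(\eta)-\bar x$. It vanishes only at $0$. By Lemma 2.1 there is a sequence with
$$\eta_k\rightharpoonup0,\qquad\liminf_k\|\eta_k\|>0,\qquad g(\eta_k)\to0.\tag{9}$$

Fix $\xi\in X^*$ and $e\in X$ with $\langle\xi,e\rangle=1$. Let $Y$ be the closed span of $\xi$ and the $\eta_k$. Since $Y$ is separable, we may pass to a subsequence for which
$$\gamma(t,\eta)=\lim_kg(t\eta_k+\eta)$$
exists for all $(t,\eta)\in\mathbb R\times Y$. The function $\gamma$ is nonnegative, convex and continuous. We have $\gamma(1,0)=0$, and $\gamma(t,0)\to\infty$ as $t\to\infty$.

Multiply all the $\eta_k$ by the largest zero of $\gamma(\cdot,0)$. This preserves (9) and makes that largest zero equal to $1$. Hence
$$\gamma(1+\alpha_n,0)\ge\gamma(1+\alpha,0)=:2\kappa>0\qquad(n\in\mathbb N).\tag{10}$$

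For fixed $s\in(0,1)$, weak lower semicontinuity gives
$$\liminf_kg(\eta_k-s(\xi+\eta_k))\ge g(-s\xi)>0.$$
So there are $s_k\in(0,1)$ tending to zero such that $\eta_k'=\eta_k-s_k(\xi+\eta_k)$ satisfies $g(\eta_k')>g(\eta_k)$ for large $k$. By convexity, $\langle\xi+\eta_k,\bar x-\Psi(\eta_k')\rangle>0$ for these $k$.

Note that $\xi+\eta_k'=(1-s_k)(\xi+\eta_k)$ and $\|\eta_k'-\eta_k\|\to0$. Replace $\eta_k$ by $\eta_k'$ and discard finitely many terms. This preserves (9) and $\gamma$, and now
$$\langle\xi+\eta_k,\bar x-\Psi(\eta_k)\rangle>0\quad\text{for all }k,\qquad\Psi(\eta_k)\to\bar x.\tag{11}$$

**Step 3. The orbit.**

Put $\theta_0=-\xi$. We choose $\theta_n=\eta_{k_n}$ with $k_1<k_2<\cdots$, and write
$$x_n=\Psi(\theta_n),\qquad z_n=\Psi\big((1+\alpha_n)\theta_n-\alpha_n\theta_{n-1}\big),\qquad a_n=\xi+\theta_n=\nabla h(x_n)-\nabla h(x_0).$$
We require, for $n\ge1$:

(a) $\langle a_j,x_n-x_j\rangle\ge0$ for $1\le j\le n$;

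(b) $\gamma(1+\alpha_{n+1},-\alpha_{n+1}\theta_n)>\kappa$;

(c) $d_h(\bar x,z_n)>\kappa$ if $n\ge2$;

(d) $\langle a_n,e\rangle\ge\frac12$ and $z_n\notin\{x_n,z_1,\dots,z_{n-1}\}$.

Once the earlier indices are fixed, each requirement holds for all large $k_n$. For (a), use (11). For (b), use (10) and the weak lower semicontinuity of $\gamma(1+\alpha_{n+1},\cdot)$. Requirement (c) follows from (b) at $n-1$. The inequality in (d) follows from $\eta_k\rightharpoonup0$. The rest of (d) excludes finitely many values of $\theta_n$, and by (9) the sequence $\{\eta_k\}$ takes each value only finitely often.

All these sequences are bounded, and $x_n\to\bar x$. The sequence $\{z_n\}$ has no norm convergent subsequence. Indeed, $\nabla h(z_n)\rightharpoonup\nabla h(\bar x)$, so the limit would be $\bar x$, contrary to (c).

Let $Q_n=\{u:\langle a_n,u-x_n\rangle\ge0\}$. By P1, $x_n=P^h_{Q_n}(x_0)$. Together with (a), this gives
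$$x_n=P^h_{Q_2\cap\dots\cap Q_n}(x_0)\qquad(n\ge2).\tag{12}$$

**Step 4. The mapping.**

Let $\lambda=1-b_0$. For $n\ge1$ and $\sigma\ge0$ put
$$y_n(\sigma)=\nabla h^*\big(b_0\nabla h(x_n)+\lambda\nabla h(z_n)+\lambda\sigma a_{n+1}\big),$$
$$\Delta_n(\sigma,u)=d_h(u,y_n(\sigma))-b_0d_h(u,x_n)-\lambda d_h(u,z_n).$$
By (2), $\Delta_n$ is continuous in $\sigma$ and affine in $u$, with linear part $-\lambda\sigma a_{n+1}$. Since $z_n\ne x_n$, P2 gives $\Delta_n(0,x_{n+1})<0$. Since $h^*$ is strongly coercive and $\inf_{n\ge1}\|a_n\|>0$, we have $\Delta_n(\sigma,x_{n+1})\to\infty$ as $\sigma\to\infty$, uniformly in $n$.

There is therefore a bounded sequence $\sigma_n>0$ with $\Delta_n(\sigma_n,x_{n+1})=0$. Consequently
$$\{u:\Delta_n(\sigma_n,u)\le0\}=Q_{n+1}.\tag{13}$$

The points $z_n$ are distinct, so we may define
$$Gz_n=\nabla h^*(\nabla h(z_n)+\sigma_na_{n+1}).$$
These values are bounded, and $Gz_n\ne z_n$. By (d), for large $R$ the point $p=Re$ satisfies $\langle a_{n+1},p-Gz_n\rangle\ge0$ for all $n$. We take $R$ so large that $p$ also differs from $\bar x$ and from every $z_n$. Put $Gx=p$ at all points other than the $z_n$.

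Then $Fix(G)=\{p\}$, and P1 gives
$$d_h(p,z_n)-d_h(p,Gz_n)=d_h(Gz_n,z_n)+\sigma_n\langle a_{n+1},p-Gz_n\rangle\ge0.$$
Suppose $u_k\to u$ and $\|u_k-Gu_k\|\to0$. By Step 3, only finitely many of the points $z_n$ occur among the $u_k$, and each has a positive residual. So eventually $Gu_k=p$, whence $u=p$. Thus $G$ is BWRNE.

By (12), (13) and induction, algorithm (1) started at $x_0,x_1$ produces $K_n=Q_2\cap\dots\cap Q_n$ and the sequence $\{x_n\}$ of Step 3. Its limit $\bar x$ is not fixed. □

## 4. Examples and Applications

**Example 4.1.** If $|\cdot|$ is an equivalent norm that is locally uniformly convex and Gâteaux smooth, then $h=\frac12|\cdot|^2$ is admissible. Every separable Banach space has such a norm. If $X^*$ is separable or $X$ is reflexive, there is one that is also Fréchet smooth [8, Chapters II and VII].

Theorem 3.1 therefore applies in $\ell^1$, $L^1[0,1]$ and $C[0,1]$. It applies with continuous mappings in $c_0$ and in the James space. In each case the error may be measured in the original norm.

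For instance, the probability densities form a closed convex subset of $L^1[0,1]$ that has diameter $2$ and is not weakly compact. Even if the unique fixed point is known to be a density, no algorithm can guarantee a limiting error bounded by a constant less than $1$. If it is known to lie in a given uniformly integrable closed convex set of densities, scheme (8) converges to it.

**Example 4.2.** On $\ell^2$, with unit vectors $e_k$, let
$$h(u)=\frac12\|u\|^2+\max_{\|\xi\|\le1}\Big(\langle\xi,u\rangle-\sum_k\frac{\xi_k^2}{2k}\Big).$$
The second term is nonnegative, convex and $1$-Lipschitz. It is Gâteaux differentiable because the maximizer is unique. So $h$ is strongly convex and admissible. However, $\nabla h(e_k/k)=(1+1/k)e_k$ does not tend to $\nabla h(0)=0$.

For this $h$, scheme (8) always converges to a solution. By Theorem 3.5, for every constant inertia $\alpha\in(0,1)$, algorithm (1) converges to a nonsolution for some data.

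**Example 4.3** (Convex minimization). Let $X$ be any Banach space, and let $K$ and $\rho$ be as in Theorem 3.1. No function $h$ is needed. Fix a rule that selects an element from each nonempty subset of $X^*$, choosing $0$ when possible. Suppose that an algorithm receives, in place of $Gu$, the value $F(u)$ and the selected element of $\partial F(u)$. *Then there is a convex $1$-Lipschitz function $F$ on $X$ with a unique minimizer $p\in K$ for which* (iii) *and* (iv) *hold.*

To see this, use the sets from Step 2 of Theorem 3.1 and put
$$F_c=\sup_{j\ge0}2^{-j}f_j,\qquad f_j=\operatorname{dist}(\cdot,C_j(c)).$$
This function is nonnegative, convex and $1$-Lipschitz, with zero set $C(c)$. Fix $u$. On the clopen set of those $c$ for which
$$\max_{j\le n}2^{-j}f_j(u)>2^{-n}(\operatorname{dist}(u,K)+D),$$
the function $F_c$ agrees near $u$ with $\max_{j\le n}2^{-j}f_j$. The answer at $u$ then depends on finitely many coordinates of $c$. If $c$ lies in none of these sets, then $u\in C(c)$ and the answer is $(0,0)$. The answer is thus a discrete function of $c$, and the rest of Steps 4 and 5 applies.

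**Discussion:**

(a) For admissible functions, the uniform hypotheses of Theorem 1.2 can be reduced to Fréchet differentiability. They can be reduced no further if the inertia stays away from zero. Changing the algorithm removes that requirement too, but no algorithm removes reflexivity.

(b) The obstruction in Theorem 3.1 is already present for BRNE mappings with a unique fixed point, and for continuous ones when $h$ is Fréchet differentiable. We do not claim that these mappings are nonexpansive in norm. The mapping in Theorem 3.5 is discontinuous, as the BWRNE class permits.

(c) The mapping in Theorem 3.1 must depend on the algorithm, since a constant output solves any single instance.

(d) Theorem 3.1 cannot be strengthened to exclude cluster points or small residuals. In a separable space, a dense sequence clusters at the fixed point. If $G$ is continuous, keeping the best point seen along that sequence drives the residual to zero.
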